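\documentclass{article}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}{Problem}

\title{Non-characterizability in multi-source belief revision: \\ limits of approximation by postulates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Revision operators over finite propositional languages are considered that minimize over the Pareto order of $d$ plausibility rankings, or sources.
It is shown that a finite set of universal postulates that holds for four sources puts no bound on the number of sources, whatever fixed rule is used to combine them.
Universal postulates here have the full strength of universal monadic second-order logic.
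For postulates with arbitrary quantifiers over formulas it is shown that a finite set that holds for $d \ge 3$ sources is satisfied by an operator requiring at least $2d-2$ sources.
Both results remain true if infinite quantifier-free schemes and finitely many normal conditions, in the sense of Ben-Naim, are added.
\end{abstract}

\section{Introduction}

A typical theorem of the AGM theory \cite{AGM,H} matches a construction of belief change operators with a list of postulates.
\emph{Which natural constructions have no such theorem, and how close can postulates come to them?}
Tur\'an and Yaggie \cite{TY14} gave a formal notion of a postulate. They showed that a family of partial orders whose operators are characterized by such postulates is definable in universal monadic second-order logic, and used this to construct a non-characterizable family. They asked for natural examples, suggesting orders of dimension two, and for frameworks supporting other kinds of negative results. In \cite{TY15} they identified the fragment of monadic second-order logic that matches their postulates, and gave further examples.

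Our starting point is the following theorem of Katsuno and Mendelzon.

\begin{theorem} \cite{KM} \label{th:km}
The revision operators that minimize over faithful total preorders are characterized by finitely many postulates. So are those that minimize over faithful partial orders.
\end{theorem}

Between these two families lies a natural hierarchy. An agent may have $d$ sources or criteria, each ranking the possible worlds. It prefers one world to another if some source does and no source disagrees. One source gives the first family, and an unlimited number of sources gives the second. The levels in between correspond to partial orders of dimension at most $d$.

\begin{problem} \label{pr:main}
Let $d \le k$. Are there postulates which hold for every operator with $d$ sources, and which guarantee that an operator can be obtained from $k$ sources?
\end{problem}

For $k = d$ this asks for a characterization. For larger $k$ it asks only for an approximate one. We prove two negative answers.

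The first one, Theorem~\ref{th:univ}, is about postulates that quantify universally over formulas and arbitrarily over worlds. These include the postulates of \cite{TY14}, and they express every universal monadic second-order property of the underlying order. For $d \ge 4$ the answer is negative \emph{for every $k$}. It stays negative if the $k$ sources are combined by any other fixed rule, or are replaced by $k$ real scores compared by fixed polynomial inequalities. Thus every model of plausibility of these kinds that can express four sources is non-characterizable by such postulates.

The second one, Theorem~\ref{th:gap}, allows arbitrary quantifiers over formulas and knowledge bases. This amounts to full monadic second-order logic. For $d \ge 3$ the answer is negative for every $k \le 2d-3$, even if the $k$ sources may be interval orders, such as those used for revision in \cite{BV}. The assumption $d \ge 3$ is necessary, as dimension at most two is monadic second-order definable by a theorem of Courcelle \cite{C}. Dimension at most three is NP-complete \cite{Y}, but this does not decide its definability, since the logic can express NP-complete properties.

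Earlier negative results treat one format of postulates at a time. Scott and Suppes \cite{SS} showed that a theory of measurement need not be axiomatizable by a universal first-order sentence. Schlechta \cite{S} and Ben-Naim \cite{B} showed that certain families of distance operators have no \emph{normal} characterization, that is, none by a universal condition with boundedly many applications of the operator. Distance-based revision is nevertheless characterized by an infinite loop scheme \cite{LMS}, and a similar scheme is used for Horn revision \cite{DP}. Both of our theorems allow normal conditions and such schemes to be used together with the postulates.

The first proof combines Hanf-locality and edge switching, as in \cite{FSV,TY14}, with a drawing of graph covers by points and rectangles. The drawing uses the mod 2 homology cover, whose cut structure is exploited in \cite{AGS}, and the digit reversal familiar from range searching \cite{Ch}. The second proof hides a comparison of two lengths in the dimension of an order. It is amplified by a Ramsey argument for grids in the style of \cite{FG}.

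We do not know whether Theorem~\ref{th:univ} holds for three sources, or whether postulates with arbitrary quantifiers solve Problem~\ref{pr:main} for some $k \ge 2d-2$. Infinite languages are not covered. Neither are conditions that combine alternating quantifiers over formulas with references to individual propositional variables.

\section{Preliminaries}

Formulas are over $n \ge 1$ variables, and \emph{worlds} are the elements of $\{0,1\}^n$. A formula or knowledge base is identified with its set of models. A \emph{revision operator} over $n$ variables assigns a formula $K * \varphi$ to every pair of formulas $K, \varphi$. A family of operators may contain operators for all $n$.

Partial orders are finite and strict. The set of minimal elements of a subset $X$ of an order $P$ is $\min_P X$. The space $\mathbb{R}^d$ is ordered by putting $u < v$ if $u \ne v$ and $u_l \le v_l$ for all $l$. An order has \emph{dimension at most $d$} if it embeds in $\mathbb{R}^d$. For $d \ge 2$, adding isolated elements preserves this property. A partial order $\prec$ is an \emph{interval order} if
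\begin{equation} \label{eq:int}
x \prec y' \textrm{ and } x' \prec y \quad \textrm{imply} \quad x \prec y \textrm{ or } x' \prec y'.
\end{equation}
The strict part of a total preorder is an interval order. See \cite{T} for these notions.

A partial order on the worlds is \emph{faithful} for $K$ if the models of $K$ are pairwise incomparable and lie below all other worlds. It \emph{represents $*$ at $K$} if $K * \varphi$ is the set of minimal elements of $\varphi$, for every $\varphi$. A representing order is unique, as for $u \ne v$ we have
\begin{equation} \label{eq:read}
u < v \quad \textrm{iff} \quad K * \{u, v\} = \{u\}.
\end{equation}
A \emph{partial order operator} is one that is represented at every $K$ by a faithful partial order. A \emph{ranking} for $K$ is a total preorder on the worlds whose strict part is faithful for $K$.

\begin{definition} (Operators with several sources)
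The \emph{Pareto order} of rankings $\le_1, \ldots, \le_d$ has $u < v$ iff $u \le_i v$ for all $i$ and $u <_i v$ for some $i$.
A \emph{$d$-source operator} is represented at every $K$ by the Pareto order of $d$ rankings for $K$.
A \emph{$d$-interval operator} is represented at every $K$ by an intersection of $d$ interval orders.
\end{definition}

Refine each $\le_i$ by breaking its ties lexicographically with the other rankings. The Pareto order is the intersection of the strict parts of these refinements. Hence every $d$-source operator is a $d$-interval operator.

Monadic second-order (MSO) logic extends first-order logic with quantifiers over subsets. An MSO sentence is \emph{universal} if it has the form $\forall A_1 \ldots \forall A_\ell \, \Psi$ with $\Psi$ first-order. For background we refer to \cite{L}.

\section{Postulates}

An operator is viewed as the Boolean algebra of formulas with an extra binary operation $*$. Terms are built from variables using $\bot, \top, \neg, \wedge, \vee$ and $*$, so revisions can be nested. Entailment and satisfiability are expressed by equations and their negations.

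\begin{definition} (Postulate)
A \emph{postulate} is a first-order sentence in this language. A \emph{world quantifier} is a quantifier restricted to formulas with exactly one model.
A postulate $\forall \varphi_1 \ldots \forall \varphi_\ell \, \theta$ is \emph{universal} if $\theta$ has only world quantifiers, and it is \emph{quantifier-free} if $\theta$ has no quantifiers.
\end{definition}

The postulates of Theorem~\ref{th:km} are quantifier-free, and so is every instance of the schemes in \cite{LMS,DP}. The postulates of \cite{TY14} are universal. In them, the left argument of $*$ is always the same variable $K$, and the right argument is a Boolean combination of the formula variables. General universal postulates may also revise by formulas built from quantified worlds. By (\ref{eq:read}), they can then express every universal MSO property of the representing orders. Postulates that ask for a witnessing formula, in the manner of relevance \cite{H}, use existential quantifiers as well.

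The next notion is that of Ben-Naim \cite{B}, stated for all $n$ at once.

\begin{definition} (Normal condition)
A \emph{normal condition} is given by a number $\ell$ and, for each $n$, an arbitrary set $N_n$ of $3\ell$-tuples of formulas. An operator over $n$ variables satisfies it if
\begin{equation} \label{eq:tuple}
(K_1, \ldots, K_\ell, \; \varphi_1, \ldots, \varphi_\ell, \; K_1 * \varphi_1, \ldots, K_\ell * \varphi_\ell)
\end{equation}
belongs to $N_n$ for all $K_1, \ldots, K_\ell, \varphi_1, \ldots, \varphi_\ell$.
\end{definition}

A normal condition may refer to individual variables, Hamming distances or numbers of models.

\section{Characterizability}

\begin{definition} (System, characterization)
A \emph{system} consists of finitely many postulates, finitely many normal conditions, and an arbitrary set of quantifier-free postulates. It is \emph{universal} if all its postulates are universal.
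A system is \emph{sound} for a family of operators if every member of the family satisfies it. It \emph{characterizes} the family if, in addition, no other operator satisfies it.
\end{definition}

Some restriction on infinite sets is needed. Every operator is described up to isomorphism by one postulate, so an unrestricted set could exclude the unwanted operators one by one.

To treat all ways of combining sources together, we use only the amount of information that the sources carry.

\begin{definition} (Compact family)
A family of operators is \emph{compact} if there is a constant $c$ such that, for every $n$ and every $K$ over $n$ variables, its members give at most $2^{c n 2^n}$ different maps $\varphi \mapsto K * \varphi$.
\end{definition}

Thus a compact family uses $O(n)$ bits per world to specify the revisions of a knowledge base.

\begin{example} (Rankings) \label{ex:rank}
There are at most $2^{n2^n}$ rankings for $K$. Hence any fixed method that determines the revisions of $K$ from $k$ rankings gives a compact family. An instance is the quota rule, where $u < v$ iff at least $q$ of the $k$ rankings strictly prefer $u$, used whenever it yields a partial order.
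\end{example}

\begin{example} (Scores) \label{ex:score}
For each $K$, give every world $k$ real scores. Let $u < v$ be decided by a fixed Boolean combination of polynomial inequalities in the scores of $u$ and $v$. By Warren's theorem (see \cite{A}), $m$ polynomials of degree at most $D$ in $t \le m$ variables have at most $(8eDm/t)^t$ sign patterns. Here $t = k2^n$ and $m = O(4^n)$, so the resulting operators form a compact family. An instance is the threshold rule, where $u < v$ iff every score of $v$ exceeds that of $u$ by more than 1.
\end{example}

\section{Non-characterizable classes}

The main results are the following two theorems. They are proved in the next three sections.

\begin{theorem} \label{th:univ}
Let ${\cal S}$ be a universal system that is sound for 4-source operators. Then the family of partial order operators satisfying ${\cal S}$ is not compact. In particular, for every $k$ it contains an operator that is not a $k$-source operator.
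\end{theorem}

\begin{corollary}
No compact family containing the 4-source operators is characterized by a universal system.
\end{corollary}

The corollary applies to quota rules with $4 \le q \le k$ and to threshold rules with $k \ge 4$. Both can reproduce the intersection of the strict parts of four rankings. For the quota rule, repeat the rankings until there are $q$ of them, and let the other $k-q$ tie all non-models of $K$. For the threshold rule, use twice the ranks as scores.

\begin{theorem} \label{th:gap}
Let $d \ge 3$ and let ${\cal S}$ be any system that is sound for $d$-source operators. Then ${\cal S}$ is satisfied by a partial order operator that is not a $(2d-3)$-interval operator. This operator requires at least $2d-2$ sources.
\end{theorem}

Thus no system characterizes a family lying between the $d$-source and the $(2d-3)$-interval operators.

As an application, consider the prioritized combination of preferences studied in \cite{ARS}. Fix a partial order of priorities on a finite nonempty set of sources, each of which supplies a ranking for $K$. Put $u \preceq v$ if, among the sources that do not tie $u$ and $v$, every one of maximal priority prefers $u$. The \emph{operators of the priority order} are those represented at every $K$ by the strict part of such a relation.

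\begin{corollary} \label{cor:prio}
The operators of a priority order are characterized by a system iff no three sources are pairwise incomparable in priority. In that case a single postulate suffices.
\end{corollary}

The proof is in the last section. There we also note that for two incomparable sources the postulates of \cite{TY14} are not enough.

\section{Translation lemma}

A partial order $P$ on the worlds determines the operator
\[ K *_P \varphi = \left\{ \begin{array}{ll} K \wedge \varphi & \textrm{if $K \wedge \varphi$ is satisfiable,} \\ \min_P \varphi & \textrm{otherwise.} \end{array} \right. \]
This is a partial order operator. At $K$ it is represented by the order that has the models of $K$ at the bottom and agrees with $P$ on the other worlds. If $P$ has dimension at most $d$ then $*_P$ is a $d$-source operator. Indeed, take the $d$ coordinates as rankings, moving the models of $K$ to a new lowest level in each.

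\begin{lemma} (Translation) \label{lem:tr}
Let $d \ge 2$ and let ${\cal S}$ be a system that is sound for $d$-source operators. There is an MSO sentence $\Phi$ such that for every $n$ and every partial order $P$ on $\{0,1\}^n$
\begin{enumerate}
\item if $P$ has dimension at most $d$ then $P$ satisfies $\Phi$,
\item if $P$ satisfies $\Phi$ then $*_P$ satisfies ${\cal S}$.
\end{enumerate}
If ${\cal S}$ is universal then $\Phi$ can be chosen universal.
\end{lemma}

\emph{Proof} We treat the three parts of ${\cal S}$ in turn.

\medskip

\emph{Quantifier-free postulates.} These hold for every $*_P$, by the usual unravelling argument. Let $U$ consist of the nonempty decreasing sequences of elements of $P$, with $c < c'$ iff $c$ properly extends $c'$. Let $\pi(c)$ be the last element of $c$. Add isolated elements until $|U|$ is a power of 2, and let $\pi$ send them to a minimal element of $P$.

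The order $U$ is a forest with its roots on top. It is the intersection of two postorder traversals that take roots and siblings in opposite orders, so it has dimension at most 2. The map $\pi$ is onto, and it maps the elements below $c$ onto the elements below $\pi(c)$. Hence $\min_U \pi^{-1}(X) = \pi^{-1}(\min_P X)$ for every $X$. Thus $X \mapsto \pi^{-1}(X)$ embeds $*_P$ into the $d$-source operator $*_U$. Quantifier-free postulates pass to substructures.

\medskip

\emph{Normal conditions.} Each of these is implied by a sound universal postulate. To see this, extend the definition of $d$-source operators to arbitrary finite nonempty sets of worlds. The \emph{census} of a tuple (\ref{eq:tuple}) lists the sizes of the $2^{3\ell}$ cells of its Venn diagram. Let $C$ be the set of censuses arising from $d$-source operators.

If a nonzero entry of a vector in $C$ is increased by one, the vector stays in $C$. Indeed, duplicate a world of that cell, and tie the copy with the original in all rankings for $K_1, \ldots, K_\ell$. By Dickson's lemma, the vectors of $C$ with a given support have finitely many minimal elements. So there is an $m$ such that membership in $C$ depends only on the entries truncated at $m$. Therefore the statement that every tuple (\ref{eq:tuple}) has its census in $C$ is a universal postulate. It is sound by the definition of $C$.

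Suppose that $*$ satisfies this postulate. Each of its tuples has the same census as a tuple of some $d$-source operator. Transporting that operator along a bijection that matches the cells, we get a $d$-source operator over the same $n$ variables having the very same tuple. Hence the tuple is in $N_n$.

\medskip

\emph{Postulates.} We are left with finitely many sound postulates, which we translate as in \cite{TY14}. Assign to each term $t$ a first-order formula $\hat t(x)$. A formula variable $\varphi$ becomes $A_\varphi(x)$ for a set variable $A_\varphi$, a world variable $w$ becomes $x = w$, and Boolean operations become connectives. Writing $\alpha$ for $\exists y (\hat s(y) \wedge \hat t(y))$, the term $s * t$ becomes
\[ \hat t(x) \wedge [\alpha \rightarrow \hat s(x)] \wedge [\neg \alpha \rightarrow \forall y (\hat t(y) \rightarrow \neg (y < x))]. \]
An equation $s = t$ becomes $\forall x (\hat s(x) \leftrightarrow \hat t(x))$. World quantifiers become first-order quantifiers, and the other quantifiers become set quantifiers. Then $*_P$ satisfies a postulate iff $P$ satisfies its translation. Let $\Phi$ be the conjunction of the translations. If all the postulates are universal then $\Phi$ is equivalent to a universal sentence. $\Box$

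\section{Proof of Theorem~\ref{th:univ}}

Graphs in this section are finite and bipartite, and their two sides are called \emph{points} and \emph{blocks}. A graph is also viewed as the partial order in which each point is below its adjacent blocks. The \emph{girth} is the length of a shortest cycle. For $\Delta \ge 2$, a \emph{$(\Delta, g)$-graph} is a $\Delta$-regular graph of girth greater than $g$, together with at least $g$ isolated points. The main step is the following lemma.

\begin{lemma} \label{lem:girth}
Let $\Phi$ be a universal MSO sentence that holds in every order of dimension at most 4 with $2^n$ elements, for all $n \ge 1$. Then for every $\Delta \ge 2$ there is a $g$ such that $\Phi$ holds in all $(\Delta, g)$-graphs.
\end{lemma}

A \emph{drawing} of a graph places its points in the plane, no two on a horizontal or vertical line, so that the box of each block contains no points other than its neighbors. Here the \emph{box} of a block is the smallest closed axis-parallel rectangle containing its neighbors. Being a drawing depends only on the horizontal and vertical orders of the points, and either order may be reversed.

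A $(\Delta, g)$-graph with $g \ge 4$ that has a drawing has dimension at most 4. Indeed, regard points as degenerate boxes and send $[x_1, x_2] \times [y_1, y_2]$ to $(x_2, -x_1, y_2, -y_1)$. This turns containment into the order of $\mathbb{R}^4$. The boxes of two blocks are not nested, as their neighborhoods are different sets of size $\Delta$.

A \emph{cover} of a multigraph $G$ is a finite multigraph with a map onto $G$ that preserves sides and incidence, and is a bijection on the edges at each vertex. Passing to a cover does not decrease the girth. Every connected multigraph has connected covers of arbitrarily large girth, since free groups are residually finite.

\begin{lemma} \label{lem:cover}
Every connected simple graph $G$ with an edge has a cover $\widehat G$ with a drawing, and $\widehat G = G$ if $G$ is a tree.
Moreover, let $pe$ be any edge of $\widehat G$, with $p$ a point, and replace it by $ze$ for a new point $z$. The resulting graph has a drawing in which $p$ is leftmost and $z$ is lowest.
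\end{lemma}

\emph{Proof} Sets of edges and sets of vertices are added modulo 2. For a set $x$ of edges let $\partial x$ be the set of vertices of odd degree in $x$. Fix a vertex $v_0$. The vertices of $\widehat G$ are the pairs $(v, x)$ with $\partial x = v + v_0$. For every edge $vu$ of $G$, join $(v, x)$ to $(u, x + vu)$. This is a cover, and $x$ determines $v$. In a tree $v$ also determines $x$.

List the blocks of $G$ as $s_1, \ldots, s_t$. Write an edge set $x$ as a word of length $t$, whose $i$th letter is the set of edges of $x$ at $s_i$. We claim that a point $(v, x)$ is adjacent to a block $(s_i, y)$ iff $x$ and $y$ agree outside position $i$. Adjacent vertices clearly agree there. Conversely, if they agree then $x + y$ consists of edges at $s_i$, and $\partial(x + y) = v + s_i$. So $x + y$ is the single edge $v s_i$.

Order the letters in each position. Order the points horizontally by comparing their words lexicographically from the left, and vertically by comparing them from the right. The points agreeing with $y$ before position $i$ form a horizontal interval. Those agreeing with $y$ after position $i$ form a vertical interval. By the claim, this is a drawing.

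For the last statement, choose the list so that $e$ lies over $s_t$, and let the letter of $p$ be the least one in every position. Then the neighbors of $e$ form an initial segment of the horizontal order, starting with $p$. Place $z$ immediately to the right of $p$ and below all points. The new neighbors of $e$ form a horizontal interval. All other boxes are unchanged and lie above $z$. $\Box$

\medskip

We use locality in the following form.

\begin{lemma} (Threshold form of Hanf-locality \cite{FSV}) \label{lem:hanf}
For every first-order sentence $\Psi$ and every $\Delta$ there are $r, m \ge 1$ with the following property. Two finite relational structures of degree at most $\Delta$ agree on $\Psi$ if every isomorphism type of $r$-neighborhoods occurs equally often in both, or at least $m$ times in both.
\end{lemma}

\emph{Proof of Lemma~\ref{lem:girth}} Write $\neg \Phi$ as $\exists A_1 \ldots \exists A_\ell \, \Psi$, and view the sets $A_i$ as a coloring. If the lemma fails then there are colored $(\Delta, g_j)$-graphs $G_j$ satisfying $\Psi$, with $g_j \to \infty$. Take $r, m$ from Lemma~\ref{lem:hanf}. We construct a colored graph $H$ of dimension at most 4 that satisfies $\Psi$ and has size a power of 2. This is a contradiction.

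\medskip

\emph{Types.} In a colored multigraph let $t_0(v)$ be the side and color of $v$. Let $t_{i+1}(v)$ consist of $t_0(v)$ and the multiset of the $t_i(u)$ over all edges $vu$. Then $t_{i+1}(v)$ determines $t_i(v)$ by truncation. The \emph{type} of a vertex $v$ is $t_r(v)$. The type of an edge is the pair of values of $t_{r-1}$ at its ends. Types are preserved in covers, with colors pulled back. If the girth exceeds $2r+1$ then $r$-neighborhoods are trees, and the type of a vertex determines its $r$-neighborhood up to isomorphism.

We need one observation. Suppose that the vertices of a colored multigraph are labeled with types. Suppose also that each vertex has the side and color prescribed by its label, and that the labels of its neighbors, truncated to depth $r-1$, form the prescribed multiset. Then the labels are the true types. Indeed, by induction on $i \le r$, each $t_i(v)$ is the truncation of the label of $v$.

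Pass to a subsequence in which the number of vertices of each type is either constant or strictly increasing. Call the type, and its vertices, \emph{rare} in the first case and \emph{frequent} in the second. Some type of isolated points is frequent.

Let $a(\tau, \eta)$ be the number of edges of type $\eta$ at a vertex of type $\tau$. If a graph has $x_\tau$ vertices of type $\tau$ then for every $\eta$
\[ \sum_{\tau \textrm{ a point type}} a(\tau, \eta) \, x_\tau \; = \sum_{\tau \textrm{ a block type}} a(\tau, \eta) \, x_\tau. \]
These equations also hold for the difference $y$ of the counting vectors of $G_2$ and $G_1$. This vector is positive on frequent types and zero on rare ones. Take $y_\tau$ vertices labeled $\tau$, each with $a(\tau, \eta)$ half-edges of type $\eta$. For each $\eta$, match the half-edges at points with those at blocks. By the observation, we get a colored multigraph $B$ in which exactly the frequent types occur.

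\medskip

\emph{Switching.} Let $g = 2r + 2$. Choose a $(\Delta, g)$-graph $G = G_j$ in which every frequent type occurs at least $m$ times, and whose girth exceeds the number of rare vertices.

Consider an edge $zs$ of $G$, with $z$ a point, that has a frequent end. An edge of the same type occurs in some component of $B$. Take a connected cover of that component of girth greater than $g$, and apply Lemma~\ref{lem:cover} to it. This gives a graph $C$ with only frequent vertices, containing an edge $pe$ of the same type as $zs$. Add $C$ to $G$, and replace the ed2ges $zs$ and $pe$ by $ze$ and $ps$.

Do this for every edge of $G$ with a frequent end, using a new graph $C$ each time. Then add isolated points of a frequent type until the size is a power of 2. Call the result $H$.

By the observation, no vertex has changed its type. Each $C$ is attached by just two edges, so a cycle of $H$ either lies in one $C$ or is obtained from a cycle of $G$ by replacing edges with paths. Thus $H$ is a $(\Delta, g)$-graph. Rare types occur in $H$ as often as in $G$, and frequent types occur at least $m$ times in both. By Lemma~\ref{lem:hanf}, $H$ satisfies $\Psi$.

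\medskip

\emph{Drawing $H$.} Let $F$ consist of the vertices of $G$, the edges of $G$ between rare vertices, the added isolated points, and the point $p$ and the edge $ps$ from each switch. By the choice of $G$, this is a forest. For each switch, $p$ and $z$ lie in different components of $F$, since one of $z$ and $s$ has lost all its original edges. Draw the components by Lemma~\ref{lem:cover}, in disjoint squares placed along the diagonal.

For each switch it remains to add the graph $C'$ obtained from $C$ by replacing $pe$ with $ze$. It meets the rest of $H$ only in the points $p$ and $z$. Define its \emph{corner} $c$ to be the intersection of the horizontal line through $p$ and the vertical line through $z$. Its \emph{path} consists of the segments $pc$ and $cz$. Every corner lies outside all the squares.

Process the switches in nondecreasing order of the length of $cz$. No path contains a later corner. Indeed, different switches have different points $p$, so their corners have different heights. A later corner could therefore only lie on the segment $cz$. It would then belong to a switch with the same $z$ and a shorter vertical segment, which is impossible.

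By Lemma~\ref{lem:cover}, $C'$ has a drawing in which $p$ is extreme horizontally and $z$ is extreme vertically. Reverse its orders if necessary. We can then keep $p$ and $z$ where they are, and place all other points of $C'$ arbitrarily close to $c$, using new coordinates and respecting both orders. No block of $C'$ is adjacent to both $p$ and $z$, so every new box is arbitrarily close to one of the two segments.

The segments contain no previously placed point except $p$ and $z$. So we can ensure that the new boxes contain no other old point and no later corner. By the same precaution at earlier steps, $c$ lies in no old box. So we can also ensure that the new points lie in no old box. After the last step we have a drawing of $H$, and hence $H$ has dimension at most 4. $\Box$

\bigskip

Now we prove Theorem~\ref{th:univ}. Let $\Phi$ be given by Lemma~\ref{lem:tr} for $d = 4$, and let $c$ be any positive constant. Choose $\Delta > 2c + 2$, and take $g$ from Lemma~\ref{lem:girth}. Fix a $\Delta$-regular simple graph $G$ of girth greater than $g$, with vertex set $V$.

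For large $n$ let $h = \lfloor (2^n - g)/|V| \rfloor$. Identify $V \times \{1, \ldots, h\}$ with a set of worlds, and let $K$ consist of the remaining worlds. For each edge $uv$ of $G$ choose a perfect matching between the $h$ copies of $u$ and the $h$ copies of $v$. With the models of $K$ as isolated points, every choice gives a $(\Delta, g)$-graph $P$. Hence $*_P$ satisfies ${\cal S}$.

By (\ref{eq:read}), different choices give different maps $\varphi \mapsto K *_P \varphi$. Their number is
\[ (h!)^{\Delta |V|/2} = 2^{(\Delta/2 - o(1)) \, n 2^n}, \]
which exceeds $2^{cn2^n}$ for large $n$. So the family is not compact. The last statement of the theorem follows by Example~\ref{ex:rank}. $\Box$

\section{Proof of Theorem~\ref{th:gap}}

Write $P \equiv_q P'$ if the two structures satisfy the same MSO sentences of quantifier rank at most $q$. This holds iff Duplicator wins the $q$-round Ehrenfeucht--Fra\"{\i}ss\'e game with element and set moves. Over a fixed finite relational vocabulary, $\equiv_q$ has finitely many classes. Any two sets with at least $2^q$ elements and no structure are equivalent. See \cite{L} for these facts.

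Fix $d \ge 3$ and put $k = 2d - 3$.

\begin{lemma} \label{lem:pair}
For every $q \ge 3$ there are partial orders $P \equiv_q P'$ such that $P$ has dimension at most $d$, and $P'$ is not an intersection of $k$ interval orders.
\end{lemma}

Suppose that an order $<$ is the intersection of $k$ interval orders, which we again call sources. A source $\prec$ \emph{refutes} the pair $(x, y)$ if $x \not\prec y$. Every incomparable pair is refuted by some source. Pairs $(x, y)$ and $(x', y')$ \emph{conflict} if $x < y'$ and $x' < y$. By (\ref{eq:int}), no source refutes two conflicting pairs.

A pair of points $(x, y)$ of $\mathbb{R}^d$ is an \emph{$l$-pair} if $x_l > y_l$ and $x_j < y_j$ for all $j \ne l$.

\begin{lemma} \label{lem:grid}
There is an $L$ with the following property. Let the grid $\{1, \ldots, L\}^d$ be the intersection of $k$ interval orders. Then there is a subgrid $H_1 \times \cdots \times H_d$, with all $|H_l| \ge 6$, and every source can be given a \emph{direction} in $\{1, \ldots, d\}$, such that
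\begin{enumerate}
\item a source of direction $l$ refutes all $l$-pairs of the subgrid,
\item at least three directions have exactly one source each.
\end{enumerate}
\end{lemma}

\emph{Proof} Call a product of $d$ two-element sets a \emph{cell}. A cell contains exactly one $l$-pair for each $l$, and every $l$-pair lies in a cell. Color each cell by recording, for all $l$, which sources refute its $l$-pair. By the product Ramsey theorem \cite{GRS}, if $L$ is large then there is a subgrid with sides of size $\max(d, 6)$ in which all cells have the same color. There, for each $l$, a source refutes either all $l$-pairs or none.

Every source refutes the $l$-pairs for some $l$. To see this, number the elements of each side from 0, and define points $z^0, \ldots, z^d$ by $z^l_j = (l - j) \bmod d$. Then $(z^{l-1}, z^l)$ is an $l$-pair and $z^d = z^0$. A source refuting none of these pairs would contain a cycle.

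For $l \ne l'$ the $l$-pair and the $l'$-pair of a cell conflict. So this $l$ is unique, and we take it as the direction of the source. Every direction occurs, since $l$-pairs are incomparable. If at most two directions had a single source then there would be at least $2 + 2(d-2) > k$ sources. $\Box$

\medskip

\emph{Proof of Lemma~\ref{lem:pair}} We build a gadget from two spirals, one of which cannot be longer than the other. Copies of it are placed throughout the grid.

\medskip

\emph{The gadget.} An element $u$ of the gadget has a \emph{level} $\lambda(u) \in \{0,1,2\}^d$ and an \emph{offset} $f(u) \in \mathbb{R}^d$. In coordinate $l$, elements are compared by $\lambda_l$ first and by $f_l$ second. The gadget is ordered coordinatewise.

Let $\sigma(0), \sigma(1), \ldots$ be the sequence with period 6 that begins
\[ 100, \quad 110, \quad 010, \quad 011, \quad 001, \quad 101. \]
Let $\bar\imath \in \{0, 1\}$ be the parity of $i$. The element $w(i, \rho)$ has
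\[ \lambda_l = \sigma_l(i), \qquad f_l = (2\sigma_l(i) - 1)\rho + \tfrac32 \, \bar\imath \qquad \textrm{for } l \le 3, \]
and $\lambda_l = \bar\imath$, $f_l = 0$ for $l > 3$.

If $\sigma(i)$ and $\sigma(j)$ are equal or comparable then $i - j \equiv 0, \pm 1 \pmod 6$, and they have a common 1 and a common 0. Comparing offsets in these coordinates shows that for distinct elements
\begin{equation} \label{eq:comp}
w(i, \rho) < w(j, \rho') \quad \textrm{iff} \quad \textrm{$i$ is even, } \; j - i \equiv \pm 1 \!\! \pmod 6, \; \textrm{ and } |\rho - \rho'| \le \tfrac32.
\end{equation}

For $M \equiv 1 \pmod 6$, $M \ge 7$, the gadget consists of
\[ a_i = w(i, i) \quad (0 \le i \le M), \qquad b_j = w(j, j+3) \quad (1 \le j \le M), \]
with two modifications: $\lambda_1(a_0)$ is lowered to 0, and $\lambda_2(a_M)$ is raised to 2. In each of the two sequences consecutive elements are comparable, and the one with even index is smaller.

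We claim that no $a_i$ is comparable with any $b_j$. For $0 < i < M$, (\ref{eq:comp}) would require both $i - j \in \{2, 3, 4\}$ and $i - j \equiv \pm 1 \pmod 6$.

All levels and offsets of $a_0$ are 0. Every $b_j$ has a coordinate of level 1, and also a coordinate of level 0 with negative offset. So it is incomparable with $a_0$.

The element $a_M$ is below no $b_j$, because of its level 2. If $b_j < a_M$ then $\sigma_3(j) = 0$, so $j \equiv 0, 1$ or $2 \pmod 6$. In the first two cases, coordinates 1 and 3 give $M - j \in \{2, 3, 4\}$, whereas $M - j \equiv 1$ or $0 \pmod 6$. In the last case coordinate 3 gives $j \ge M - 4$, whereas the residue of $j$ forces $j \le M - 5$. This proves the claim.

Let $B_M$ be the order on $b_1, \ldots, b_M$, with each element colored by its index modulo 6. As $\equiv_q$ has finitely many classes, we can fix $7 \le M < M'$, both congruent to 1 modulo 6, with $B_M \equiv_q B_{M'}$.

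\medskip

\emph{The two orders.} Take $L$ from Lemma~\ref{lem:grid}. A \emph{site} $\gamma$ consists of three coordinates and, for every $l \le d$, six numbers $s_{l,1} < \cdots < s_{l,6}$ in $\{1, \ldots, L\}$. Give the sites distinct shifts $\delta_\gamma \in (0, 1)$. For each site take a copy of the gadget, with the three chosen coordinates in the roles of $1, 2, 3$. Place its element $u$ at the point of $\mathbb{R}^d$ with coordinates
\[ s_{l, \, 2\lambda_l(u) + 1} + \delta_\gamma + \varepsilon f_l(u). \]
Here $\varepsilon > 0$ is so small that every $\varepsilon |f_l(u)|$ is less than a third of the least distance between any two of $0$, $1$ and the shifts. Let $P \subseteq \mathbb{R}^d$ consist of the grid and all these gadgets.

Each gadget keeps its order in $P$. The relation of one of its elements to a fixed element outside the gadget depends only on its level. Together with the claim, this shows that the relation of $b_j$ to a fixed element outside its own copy of $B_M$ depends only on its color.

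Obtain $P'$ by replacing every copy of $B_M$ with $B_{M'}$. An element of a new copy is related to everything outside that copy in the way dictated by its color. Duplicator wins on $P$ and $P'$ by using a winning strategy in each pair of corresponding copies, and the identity elsewhere. Set moves are answered part by part. So $P \equiv_q P'$. As $q \ge 3$, it follows that $P'$ is a partial order.

\medskip

\emph{The lower bound.} Suppose that $P'$ is the intersection of $k$ interval orders. Apply Lemma~\ref{lem:grid} to its grid. Choose a site whose numbers $s_{l,i}$ lie in $H_l$, and whose three coordinates are directions with a single source. Rename these coordinates $1, 2, 3$ according to their roles. For elements $u, v$ of the gadget at this site we have
\begin{equation} \label{eq:level}
\textrm{if $\lambda_l(u) < \lambda_l(v)$ then no source of direction $l$ refutes $(u, v)$.}
\end{equation}
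Indeed, let $t = \lambda_l(u)$. Put $x_l = s_{l,2t+3}$ and $y_l = s_{l,2t+2}$, and put $x_j = s_{j,1}$ and $y_j = s_{j,6}$ for $j \ne l$. Then $(x, y)$ is an $l$-pair of the subgrid. It conflicts with $(u, v)$, as $u < y$ and $x < v$.

For $0 \le i \le M$ let $p_i$ be the pair formed by $a_i$ and $b_{i+1}$, with the element of even index first. The pair $p_M$ exists because $M' > M$. All these pairs are incomparable, and $p_i$ conflicts with $p_{i+1}$.

Let $e_i$ be the coordinate in which $\sigma(i)$ and $\sigma(i+1)$ differ. Thus $e_i = 2, 1, 3$ for $i \equiv 0, 1, 2 \pmod 3$. By (\ref{eq:level}), $p_i$ is not refuted in direction $e_i$, nor in a direction $l > 3$. So it is refuted by the source of direction $e_{i+1}$ or by the source of direction $e_{i+2}$.

As $\lambda_1(a_0) = 0 < \lambda_1(b_1)$, the pair $p_0$ is refuted in direction $e_2 = 3$. If $p_i$ is refuted by the only source of direction $e_{i+2}$, then that source cannot refute $p_{i+1}$. Hence $p_{i+1}$ is refuted in direction $e_{i+3}$. By induction, $p_M = (b_{M+1}, a_M)$ is refuted in direction $e_{M+2} = 2$. But $\lambda_2(b_{M+1}) = 1 < \lambda_2(a_M)$, contradicting (\ref{eq:level}). $\Box$

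\bigskip

Now we prove Theorem~\ref{th:gap}. Let $\Phi$ be given by Lemma~\ref{lem:tr}, and let $q \ge 3$ be at least its quantifier rank. Take $P$ and $P'$ from Lemma~\ref{lem:pair}. Add at least $2^q$ isolated elements to each, obtaining orders $Q$ and $Q'$ on $\{0,1\}^n$ for some $n$. Combining strategies again gives $Q \equiv_q Q'$.

As $Q$ has dimension at most $d$, it satisfies $\Phi$. Hence so does $Q'$, and $*_{Q'}$ satisfies ${\cal S}$. Let $K$ be the set of elements added to $P'$. The unique order representing $*_{Q'}$ at $K$ contains $P'$ as a suborder. So it is not an intersection of $2d-3$ interval orders. $\Box$

\section{Proof of Corollary~\ref{cor:prio}}

Let $w$ be the largest size of an antichain in the priority order. We first show that its operators are exactly the $w$-source operators.

To obtain a given Pareto order, assign its $w$ rankings to an antichain, and let all other sources tie the non-models of $K$.

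Conversely, partition the sources into $w$ chains, by Dilworth's theorem. For each chain $C$ form a list as follows. Go down the chain, and at each of its members $i$ append the sources not yet listed whose priority is at least that of $i$, higher priorities first. Let $\le_C$ be the lexicographic combination of the listed rankings. This is a ranking for $K$.

Every listed source is preceded by all sources of higher priority. So the first listed source that does not tie $u$ and $v$ has maximal priority among those that do not tie them. In the other direction, if $i$ has maximal priority among these sources, then it is the first of them in the list of its own chain. Hence $u \preceq v$ iff $u \le_C v$ for all $C$, as required.

For $w \ge 3$ the corollary now follows from Theorem~\ref{th:gap}, since $w \le 2w - 3$. For $w = 1$ it is Theorem~\ref{th:km}.

Let $w = 2$. A faithful order of dimension at most 2 is the Pareto order of its two coordinates, once the models of $K$ are moved to a common lowest level. Conversely, the Pareto order of two rankings has dimension at most 2. To see this, break the ties of each ranking by the other one, and break the remaining ties in opposite ways.

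By \cite{C}, there is an MSO sentence defining the finite orders of dimension at most 2. Using (\ref{eq:read}) for the order and formulas for sets, a single postulate can state that at every $K$ this relation is a faithful partial order, represents $*$, and satisfies that sentence. $\Box$

\medskip

For completeness we record the following simple fact about the candidate proposed in \cite{TY14}.

\begin{prop}
The 2-source operators are not characterized by finitely many postulates of the form used in \cite{TY14}.
\end{prop}

\emph{Proof} Consider sound postulates of that form with variables $K, \varphi_1, \ldots, \varphi_\ell$. Let $P$ consist of a crown with $a_i > b_i, b_{i+1}$ for $i \in \mathbb{Z}_s$, where $s > 4^\ell + 2$, and enough isolated elements to reach a power of 2. The crown has dimension 3 \cite{T}, so $*_P$ is not a 2-source operator.

Given $K, \varphi_1, \ldots, \varphi_\ell$, color each world by the formulas $\varphi_i$ it satisfies. There are $i \ne j$ such that $(b_i, b_{i+1})$ and $(b_j, b_{j+1})$ have the same colors. Obtain $Q$ by putting $a_j$ above $b_i$ and $b_{i+1}$, instead of its former neighbors. Apart from isolated elements, $Q$ is a fence with one element doubled, so it has dimension 2. Every element has the same colors below it in $P$ and in $Q$. Hence $K *_P \mu = K *_Q \mu$ for every Boolean combination $\mu$ of the $\varphi_i$. The given instance of the postulates holds for $*_Q$, and therefore for $*_P$. $\Box$

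\begin{thebibliography}{99}

\bibitem{AGM} C. Alchourr\'on, P. G\"ardenfors, D. Makinson: On the logic of theory change: partial meet contraction and revision functions. J. Symbolic Logic 50 (1985), 510--530.

\bibitem{A} N. Alon: Tools from higher algebra. In: Handbook of Combinatorics, Elsevier, 1995.

\bibitem{ARS} H. Andr\'eka, M. Ryan, P.-Y. Schobbens: Operators and laws for combining preference relations. J. Logic and Computation 12 (2002), 13--53.

\bibitem{AGS} G. Arzhantseva, E. Guentner, J. \v{S}pakula: Coarse non-amenability and coarse embeddings. Geom. Funct. Anal. 22 (2012), 22--36.

\bibitem{B} J. Ben-Naim: Lack of finite characterizations for the distance-based revision. KR 2006. arXiv:cs/0606082.

\bibitem{BV} R. Booth, I. Varzinczak: Interval orders, biorders and credibility-limited belief revision. arXiv:2604.27156, 2026.

\bibitem{Ch} B. Chazelle: Lower bounds for orthogonal range searching: I. The reporting case. J. ACM 37 (1990), 200--212.

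\bibitem{C} B. Courcelle: The monadic second-order logic of graphs XV: on a conjecture by D. Seese. J. Applied Logic 4 (2006), 79--114.

\bibitem{DP} J. Delgrande, P. Peppas: Belief revision in Horn theories. Artificial Intelligence 218 (2015), 1--22.

\bibitem{FSV} R. Fagin, L. Stockmeyer, M. Vardi: On monadic NP vs.\ monadic co-NP. Information and Computation 120 (1995), 78--92.

\bibitem{FG} P. Fishburn, R. Graham: Lexicographic Ramsey numbers. J. Combin. Theory Ser. A 62 (1993), 280--298.

\bibitem{GRS} R. Graham, B. Rothschild, J. Spencer: Ramsey Theory, 2nd ed. Wiley, 1990.

\bibitem{H} S. O. Hansson: A Textbook of Belief Dynamics. Kluwer, 1999.

\bibitem{KM} H. Katsuno, A. Mendelzon: Propositional knowledge base revision and minimal change. Artificial Intelligence 52 (1991), 263--294.

\bibitem{LMS} D. Lehmann, M. Magidor, K. Schlechta: Distance semantics for belief revision. J. Symbolic Logic 66 (2001), 295--317.

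\bibitem{L} L. Libkin: Elements of Finite Model Theory. Springer, 2004.

\bibitem{S} K. Schlechta: Coherent Systems. Elsevier, 2004.

\bibitem{SS} D. Scott, P. Suppes: Foundational aspects of theories of measurement. J. Symbolic Logic 23 (1958), 113--128.

\bibitem{T} W. T. Trotter: Combinatorics and Partially Ordered Sets: Dimension Theory. Johns Hopkins University Press, 1992.

\bibitem{TY14} Gy. Tur\'an, J. Yaggie: Non-characterizability in belief revision: an application of finite model theory. arXiv:1403.6512, 2014.

\bibitem{TY15} Gy. Tur\'an, J. Yaggie: Characterizability in belief revision. IJCAI 2015, 3236--3242.

\bibitem{Y} M. Yannakakis: The complexity of the partial order dimension problem. SIAM J. Algebraic Discrete Methods 3 (1982), 351--358.

\end{thebibliography}

\end{document}
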